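# Regularity of Conditional Generators for Wasserstein-Lipschitz Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional generative models and structural causal models represent a conditional distribution as $Y=g(x,U)$, where the noise $U$ does not depend on $x$. A measurable generator $g$ always exists. However, the theory of these models usually needs $g$ to be regular in $x$, and it has not been known how much regularity follows from that of the distribution. We determine this for kernels on $[0,1]^d$ that are Lipschitz in Wasserstein-1 distance and bounded below by a multiple of Lebesgue measure. Every such kernel has a generator with scalar noise that is jointly Hölder of every order below $1/(d+1)$. When the covariate and the response both have dimension at least two, this threshold is sharp even for kernels that are Lipschitz in Wasserstein-$\infty$ distance. In these dimensions, a Lipschitz kernel also need not have a generator that is Lipschitz on average: the optimal mean modulus of continuity has exact order $t\log(1/t)$. One construction attains this modulus together with the optimal $L^q$ modulus for every $q$, up to logarithms. As a consequence, the worst-case Wasserstein-$q$ bias of restricting a generator to be $K$-Lipschitz in $x$ is $K^{-1/d-1/q}$, up to logarithms.

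## 1 Introduction

Many learning problems concern a family of distributions $\mu_x$ indexed by a covariate $x$. Examples are the law of a response given features, of the next state given the current one, and of a variable given its causal parents. By the noise-outsourcing lemma [14, Lemma 3.22], there are a measurable function $g$ and a random variable $U$ such that

$$g(x,U)\sim\mu_x\qquad\text{for every }x. \tag{1}$$

This representation underlies conditional generative networks and structural causal models.

To prove guarantees, one must say how $\mu_x$ varies with $x$, and two kinds of assumption are in use. The first asks that $x\mapsto\mu_x$ be Lipschitz in Wasserstein distance [2, 3]. The second asks that the generator in (1) be continuous [22] or Lipschitz [2, 21]. A Lipschitz generator yields a Lipschitz kernel, since shared noise couples $\mu_x$ with $\mu_{x'}$ [2]. The converse is harder. A Lipschitz kernel provides a good coupling for each pair of covariates, whereas a generator must couple all of them at once.

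This leaves two questions. First, does every Wasserstein-Lipschitz kernel with a Euclidean covariate have a generator that is Lipschitz at least on average over the noise? Known couplings lose a logarithm, and the known lower bounds do not apply to such covariates. Second, what modulus of continuity can the functions $x\mapsto g(x,u)$ have? They can be chosen continuous when the distributions have full support [5], but that theorem gives no rate.

We answer both questions for responses in $[0,1]^d$.

- Under a lower bound on the distributions, we construct a generator with scalar noise that is jointly Hölder of order $1/(d+1)$, up to a logarithm (Theorem 3.2). The distributions may have atoms and singular parts.
- We construct a generator with mean modulus $O(t\log(1/t))$ whose $L^q$ modulus is $t^{(1+d/q)/(d+1)}$ up to logarithms, for all $q$ simultaneously (Theorem 3.3).
- We answer the first question negatively and match these bounds. A single kernel with two covariates and densities in $[1/2,3/2]$ forces every generator to have mean modulus $\Omega(t\log(1/t))$ (Theorem 4.1). The pathwise threshold $1/(d+1)$ persists for Wasserstein-$\infty$ Lipschitz kernels (Theorem 4.2).
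- We determine the worst-case bias of Lipschitz regularization, up to logarithms (Corollary 4.3).

**Related Work.** Blackwell and Dubins [4] represent all distributions simultaneously, with almost sure continuity at each fixed distribution. Blumenthal and Corson [5] obtain continuous random maps under full support. Quas [19] and Jost, Kell and Rodrigues [13] obtain regular random maps from assumptions on the densities.

Hierarchical rounding on randomly shifted grids [7, 12, 15] gives mean modulus $O(t\log(1/t))$ and, for $q>1$, $L^q$ modulus $O(t^{1/q})$. Its outputs are discontinuous in $x$. Li and Anantharam [17] study such simultaneous couplings systematically. Using the non-embeddability of planar earth mover's distance into $L^1$ [18], they show that coupling all distributions on an $n\times n$ grid loses a factor $\Omega(\sqrt{\log n})$. The embedding bound has since been raised to $\Omega(\log n)$ [9]. This method cannot answer our first question, because the Euclidean metric on the covariates is itself an $L^1$ metric that dominates the Wasserstein distances.

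There is no loss in the mean for a scalar response, by the quantile transform, or for a scalar covariate [1]. For two covariates, Lavenant [16] shows that the analogous principle for the quadratic Dirichlet energy fails for a two-valued square root. Theorem 4.2 adapts that example. The example has a generator that is Lipschitz in the mean, so Theorem 4.1 needs a different obstruction. Our proof uses winding numbers, which have also been used to bound lengths of area-preserving flows [8].

Theorem 3.2 uses the technique of Tan, Blanchet and Syrgkanis [21], who represent a single lower-bounded measure by running a Hilbert curve at a speed set by the measure. Inversion along this curve also appears in [10]. Both of our constructions use random shifts, as in [12]. The exponent $1/(d+1)$ is known for the coupling of two measures [6], and we attain it for all measures at once.

**Organization of this paper.** Section 2 states the setting. Section 3 gives the two constructions, and Section 4 gives the lower bounds and the application to regularization. Proofs are in the appendices.

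## 2 Preliminary

A kernel is a family $(\mu_x)_{x\in[0,1]^k}$ of probability measures on $[0,1]^d$.

**Definition 2.1 (Generator).** A generator of a kernel consists of a random element $U$ of any measurable space and a jointly measurable function $g$ satisfying (1). For $1\le q\le\infty$, its $L^q$ modulus is

$$\omega_q(g,t)=\sup_{|x-x'|\le t}\big\|g(x,U)-g(x',U)\big\|_q .$$

We call $\omega_1$ the mean modulus.

Neither the dimension nor the law of the noise is restricted. Our lower bounds therefore apply to every architecture.

**Assumption 2.2 (Lipschitz kernel).** $W_1(\mu_x,\mu_{x'})\le|x-x'|$ for all $x,x'$.

**Assumption 2.3 (Lower bound).** For some $c>0$, every $\mu_x$ belongs to the set $\mathcal P_c$ of probability measures $\mu$ on $[0,1]^d$ with $\mu\ge c\lambda$.

Some condition like Assumption 2.3 is needed for continuous paths. For instance, $(1-x)\delta_0+x\delta_1$ satisfies Assumption 2.2 and has no generator that is continuous in $x$.

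**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random vector, and $W_q$ for the Wasserstein-$q$ distance. Lebesgue measure on a unit cube of any dimension is $\lambda$. We set

$$D=d+1,\qquad L(t)=\log(e+1/t),\qquad \gamma_q=\frac{1+d/q}{d+1},$$

so that $\gamma_1=1$ and $\gamma_\infty=1/D$. Products $t^aL(t)^b$ with $a>0$ are zero at $t=0$. Constants $C,c_0>0$ may change between lines and depend only on $d$ and $c$ unless stated otherwise.

## 3 Regular Representations of Kernels

We construct maps defined on all of $\mathcal P_c$. A generator for a given kernel is then obtained by substituting $\mu_x$, so the constants do not depend on the number of covariates.

### 3.1 A Hölder Generator with Scalar Noise

Sampling by inversion along a space-filling curve in $[0,1]^d$ is discontinuous in the measure. When an atom crosses a face of a dyadic cube, the mass of that cube jumps. We remove these jumps by adding a random shift and recording it as one more coordinate.

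Let $Y\sim\mu$, let $T$ be uniform on $[0,1)$, and let $\xi_1,\dots,\xi_d$ be uniform signs, all independent. The *lift* $\tilde\mu$ is the law of $Z\in[0,1)^D$, where

$$Z_i=(\xi_iY_i/2+T)\bmod 1\quad(i\le d),\qquad Z_D=T .$$

Define the Lipschitz map $\Phi:[0,1]^D\to[0,1]^d$ by $\Phi(z)_i=2\,\mathrm{dist}(z_i-z_D,\mathbb Z)$.

**Proposition 3.1.** Let $\mu,\nu\in\mathcal P_c$ and $w=W_1(\mu,\nu)$.

1. We have $\Phi_\#\tilde\mu=\mu$ and $\tilde\mu\ge c\lambda$, and every coordinate marginal of $\tilde\mu$ is uniform.
2. For every axis-parallel box $Q$, $|\tilde\mu(Q)-\tilde\nu(Q)|\le\sqrt d\,w$.
3. For every grid partition with at most $n$ intervals per coordinate, $\sum_Q|\tilde\mu(Q)-\tilde\nu(Q)|\le\sqrt d\,nw$.

Inverting the lifted measure along the $D$-dimensional Hilbert curve gives our first representation.

**Theorem 3.2.** There is a map $G:\mathcal P_c\times[0,1]\to[0,1]^d$ such that $G(\mu,U)\sim\mu$ for uniform $U$, and

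$$|G(\mu,u)-G(\nu,v)|\le C\big(|u-v|+wL(w)\big)^{1/(d+1)},\qquad w=W_1(\mu,\nu),$$

for all $\mu,\nu\in\mathcal P_c$ and all $u,v\in[0,1]$.

In particular, a Bayesian network whose kernels satisfy Assumptions 2.2 and 2.3 is generated by a structural causal model with independent scalar noises and jointly Hölder mechanisms.

### 3.2 One Generator for All Moments

In Theorem 3.2, a local change of $\mu$ can shift every sample along the curve, so the mean modulus may be as large as the pathwise one. Hierarchical rounding has the opposite defect: few samples move, but those that do can jump far.

Our second construction avoids both. A sample descends a tree of boxes. When it is close to switching branches, it stops partway along a segment between random points of a box and its parent. We arrange for the distribution of these stopped samples to be independent of $\mu$, and we take their mass out of the lower bound $c\lambda$.

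**Theorem 3.3.** There are a random element $U$ and a measurable map $G^*$ with $G^*(\mu,U)\sim\mu$ for every $\mu\in\mathcal P_c$ such that, writing $w=W_1(\mu,\nu)$,

$$\mathbb E|G^*(\mu,U)-G^*(\nu,U)|\le CwL(w),\qquad \sup_u|G^*(\mu,u)-G^*(\nu,u)|\le C\big(wL(w)^4\big)^{1/(d+1)} .$$

Consequently, under Assumptions 2.2 and 2.3, the generator $g(x,u)=G^*(\mu_x,u)$ satisfies

$$\omega_1(g,t)\le CtL(t),\qquad \omega_q(g,t)\le Ct^{\gamma_q}L(t)^2\quad(1<q\le\infty). \tag{2}$$

The mean bound alone is available from hierarchical rounding. The pathwise bound is what improves the exponent from $1/q$ to $\gamma_q$ for every $q>1$.

## 4 Limits of Lipschitz Generators

We now show that the logarithm in the first bound of (2), and all of the exponents, are necessary.

**Theorem 4.1.** Let $k,d\ge2$. There are $t_0>0$ and a kernel satisfying Assumption 2.2, with all densities in $[1/2,3/2]$, such that every generator satisfies

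$$\omega_1(g,t)\ge c_0\,tL(t),\qquad \omega_q(g,t)\ge c_0\,t^{\gamma_q}\quad(1<q\le\infty)$$

for all $0<t\le t_0$.

Thus no generator of this kernel is $K(U)$-Lipschitz in $x$ with $\mathbb EK(U)<\infty$. Assuming a Lipschitz mechanism is strictly stronger than assuming a Lipschitz kernel, however large a constant is allowed.

The kernel is built from uniform distributions with a small hole whose position is set by the covariate. When the hole travels around a circle, mass flows around that circle in the opposite direction. Every sample must nevertheless return to its starting point, because it is a function of the covariate. A sample that moves only when the hole is nearby cannot complete a backward turn. Hence some motion must occur at a distance from the hole comparable to the radius of the circle, and these costs add over logarithmically many radii.

The lower bounds for $q>1$ in Theorem 4.1 already arise from pairs of distributions. One might therefore expect smoother paths when all pairs are close in a stronger distance. The next theorem rules this out.

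**Theorem 4.2.** Let $k,d\ge2$. There is a kernel with $\mu_x\in\mathcal P_{1/2}$ and $W_\infty(\mu_x,\mu_{x'})\le|x-x'|$ with the following property. For every generator and every $\gamma>1/(d+1)$, with probability at least $1/4$ the function $x\mapsto g(x,U)$ is not $\gamma$-Hölder.

Finally, we quantify the cost of imposing a Lipschitz constraint anyway. Define

$$\mathcal E_q(K)=\inf_{g,U}\ \sup_x\ W_q\big(\mathrm{Law}(g(x,U)),\mu_x\big),$$

where the infimum is over all noises $U$ and all measurable $g$ that are $K$-Lipschitz in $x$ for each $u$.

**Corollary 4.3.** Under Assumptions 2.2 and 2.3, for all $1\le q\le\infty$ and all sufficiently large $K$,

$$\mathcal E_q(K)\le CK^{-1/d-1/q}(\log K)^6,$$

where $C$ may also depend on $k$. For the kernel of Theorem 4.1, $\mathcal E_q(K)\ge c_0K^{-1/d-1/q}$.

## 5 Conclusion

For lower-bounded Wasserstein-Lipschitz kernels with $k,d\ge2$, the critical Hölder exponent of a generator is $1/(d+1)$, and the optimal mean modulus has order $t\log(1/t)$. Hölder mechanisms are therefore a consequence of regularity of the distribution, while Lipschitz mechanisms are an additional restriction.

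Two refinements remain open. For $q>1$, our upper and lower bounds differ by logarithmic factors. We also do not determine the optimal mean modulus for kernels that are Lipschitz in $W_p$ with $p>1$.

## References

[1] E. Abedi, Z. Li and T. Schultz. Absolutely continuous and BV-curves in 1-Wasserstein spaces. *Calc. Var. PDE*, 2024.

[2] K. Asadi, D. Misra and M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

[3] D. Bartl and S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. Preprint, 2025.

[4] D. Blackwell and L. Dubins. An extension of Skorohod's almost sure representation theorem. *Proc. AMS*, 1983.

[5] R. Blumenthal and H. Corson. On continuous collections of measures. *Proc. Sixth Berkeley Symposium*, 1972.

[6] G. Bouchitté, C. Jimenez and M. Rajesh. A new $L^\infty$ estimate in optimal mass transport. *Proc. AMS*, 2007.

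[7] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[8] J.-M. Gambaudo and M. Lagrange. Topological lower bounds on the distance between area preserving diffeomorphisms. *Bol. Soc. Brasil. Mat.*, 2000.

[9] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. Preprint, 2026.

[10] M. Gerber and N. Chopin. Sequential quasi-Monte Carlo. *JRSS B*, 2015.

[11] Z. He and A. Owen. Extensible grids: uniform sampling on a space-filling curve. *JRSS B*, 2016.

[12] P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

[13] J. Jost, M. Kell and C. Rodrigues. Representation of Markov chains by random maps: existence and regularity conditions. *Calc. Var. PDE*, 2015.

[14] O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

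[15] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[16] H. Lavenant. Harmonic mappings valued in the Wasserstein space. *J. Funct. Anal.*, 2019.

[17] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[18] A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.

[19] A. Quas. On representations of Markov chains by random smooth maps. *Bull. London Math. Soc.*, 1991.

[20] H. Sagan. *Space-Filling Curves*. Springer, 1994.

[21] J. Tan, J. Blanchet and V. Syrgkanis. Consistency of neural causal partial identification. arXiv:2405.15673, 2024.

[22] X. Zhou, Y. Jiao, J. Liu and J. Huang. A deep generative approach to conditional sampling. *JASA*, 2023.

## A Proof of the Representation Theorems

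### A.1 Proof of Proposition 3.1

By construction $\Phi(Z)=Y$, and each $Z_i$ is uniform given $Y$ and the signs. If $Y$ is uniform, then $(\xi_iY_i/2\bmod1)_{i\le d}$ is uniform and independent of $T$, so $Z$ is uniform. Lifting is linear and preserves positivity, which gives $\tilde\mu\ge c\lambda$.

Now couple $Y\sim\mu$ and $Y'\sim\nu$ optimally, and lift them with the same $T$ and signs. Then $Z_D=Z_D'$. Given $Y,Y'$ and the signs, the points $Z_i,Z_i'$ are the ends of a uniformly positioned arc of $\mathbb R/\mathbb Z$ of length $|Y_i-Y_i'|/2$. A fixed point lies on this arc with probability equal to that length.

A box separates $Z$ from $Z'$ only if, for some $i$, the arc contains one of the two endpoints of its $i$-th side. This has probability at most $\mathbb E\sum_i|Y_i-Y_i'|\le\sqrt d\,w$, proving part 2. Similarly, $Z$ and $Z'$ fall in different grid cells with probability at most $\sqrt d\,nw/2$. The sum in part 3 is at most twice this probability. ∎

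### A.2 Proof of Theorem 3.2

We use two standard properties of the Hilbert curve $H:[0,1]\to[0,1]^D$ [11, 20].

- It satisfies $|H(t)-H(t')|\le2\sqrt{D+3}\,|t-t'|^{1/D}$.
- For each $j$, the images of the $2^{jD}$ intervals $[l2^{-jD},(l+1)2^{-jD}]$ are the $2^{jD}$ closed dyadic cubes of side $2^{-j}$. We call these the level-$j$ intervals.

**Step 1: Construction.** Let $F_\mu(t)=\tilde\mu(H([0,t]))$. Faces of cubes are $\tilde\mu$-null because the marginals are uniform. Hence the increment of $F_\mu$ over a level-$j$ interval $I$ equals $\tilde\mu(H(I))$, which lies between $c2^{-jD}$ and $2^{-j}$. It follows that $F_\mu$ is a continuous bijection of $[0,1]$ with

$$F_\mu(t')-F_\mu(t)\ge c(t'-t)\qquad(t\le t').$$

Set $G(\mu,u)=\Phi(H(F_\mu^{-1}(u)))$.

The variable $F_\mu^{-1}(U)$ lies in each level-$j$ interval $I$ with probability $\tilde\mu(H(I))$. So the law of $H(F_\mu^{-1}(U))$ is within $\sqrt D\,2^{-j}$ of $\tilde\mu$ in $W_\infty$ for every $j$, and therefore equals $\tilde\mu$. Thus $G(\mu,U)\sim\mu$.

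**Step 2: Stability.** Fix $j\ge1$. If $\tau$ is a multiple of $2^{-jD}$, then $[0,\tau]$ is a union of at most $j2^D$ intervals of levels at most $j$ with disjoint interiors. Proposition 3.1 gives

$$|F_\mu(\tau)-F_\nu(\tau)|\le j2^D\sqrt d\,w .$$

Let $t=F_\mu^{-1}(u)$ and $t'=F_\nu^{-1}(v)$, and assume by symmetry that $t\le t'$. Let $\tau$ be the least multiple of $2^{-jD}$ with $\tau\ge t$. If $\tau\le t'$, then $F_\mu(\tau)\ge u$ implies

$$c(t'-\tau)\le v-F_\nu(\tau)\le v-u+F_\mu(\tau)-F_\nu(\tau).$$

Whether or not $\tau\le t'$, we obtain $|t-t'|\le2^{-jD}+C(|u-v|+jw)$. Take $j=\lceil\log_2(e+1/w)\rceil$, or let $j\to\infty$ if $w=0$. The Hölder bound for $H$ and the Lipschitz bound for $\Phi$ finish the proof. ∎

### A.3 Proof of Theorem 3.3

We construct $Z(\mu)\sim\tilde\mu$ and take $G^*=\Phi(Z)$. Since $\Phi$ is Lipschitz, it suffices to prove the two bounds for $Z$.

**Step 1: Reserve mass for stopped samples.** Starting from the root $O=[0,1)^D$, form a binary tree of half-open boxes by halving the coordinates in cyclic order. A box of level $j$ has volume $2^{-j}$ and diameter at most $Cr_j$, where $r_j=2^{-j/D}$. Throughout, $Q$ denotes a box of level $j\ge1$ and $P$ denotes its parent.

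Give each box an independent uniform point $A_Q\in Q$, including the root. Let $\beta_Q$ be the law of $(1-\tau)A_P+\tau A_Q$, with $\tau$ independent and uniform on $[0,1]$. This law is supported in $P$. Its density is at most $2^{D+j}$, since one of the two coefficients is at least $1/2$. Put

$$b_Q=c\,2^{-j-D-3}j^{-2},\qquad \beta=\sum_{Q\ne O}b_Q\beta_Q .$$

At each level, a point lies in the parent of exactly two boxes. Therefore $\beta\le\frac c4\sum_jj^{-2}\lambda\le\frac c2\lambda$, and $\sigma=\tilde\mu-\beta$ is a positive measure. Define

$$m_Q=\sigma(Q)+\sum_{Q'\subseteq Q}b_{Q'},\qquad n_Q=m_Q-b_Q,\qquad m_O=n_O=1,$$

where the sum runs over $Q$ and its descendants. The values of $m$ at the two children of $P$ sum to $n_P$. Set

$$p_Q=\frac{m_Q}{n_P},\qquad \alpha_Q=\frac{j}{j+1}\,p_Q .$$

**Step 2: Define the sampler.** Draw $X_O$ uniformly from $(0,1)$. For each box, draw an independent uniform $V\in(0,1)$, and give its two children the values $V_Q=V$ and $V_Q=1-V$ respectively. These variables and the points $A_Q$ form the noise $U$. Define recursively

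$$X_Q=m_Q\min\Big\{1,\ \max\Big\{\Big(\frac{X_P}{n_P}\Big)^{1/\alpha_Q},\ \Big(\frac{V_Q}{p_Q}\Big)^{1/(1-\alpha_Q)}\Big\}\Big\}, \tag{3}$$

and let

$$\tau_Q=\min\Big\{1,\frac{m_Q-X_Q}{b_Q}\Big\},\qquad Z=A_O+\sum_{Q\ne O}\tau_Q(A_Q-A_P).$$

Call $Q$ *reached* if $X_Q<m_Q$. This happens exactly when $X_P<n_P$ and $V_Q<p_Q$. Two siblings cannot both be reached, so the reached boxes form a chain. Off this chain $\tau_Q=0$. On it, $\tau_Q=1$ except possibly at the last box. Hence the series converges, and its truncation $Z_J$ to levels at most $J$ satisfies

$$|Z-Z_J|\le Cr_J. \tag{4}$$

**Step 3: Verify the law.** We claim that the law of $X_Q$, restricted to $[0,m_Q)$, is Lebesgue measure. This holds at the root. Suppose it holds at $P$. Then $Q$ is reached with probability $n_Pp_Q=m_Q$. Given this event, $X_P/n_P$ and $V_Q/p_Q$ are independent uniforms. The maximum in (3) then has distribution function $y^{\alpha_Q}y^{1-\alpha_Q}=y$, which proves the claim.

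We also record that, given that $Q$ is reached and that the maximum equals $y$, the first term attains it with probability

$$\alpha_Qy^{\alpha_Q-1}\cdot y^{1-\alpha_Q}=\alpha_Q. \tag{5}$$

These are the familiar identities behind the Gumbel-max trick.

Up to null events, the chain ends at $Q$ exactly when $n_Q\le X_Q<m_Q$. This has probability $b_Q$. Given this event, $\tau_Q$ is uniform and independent of the points $A_P,A_Q$. Finite chains therefore contribute $\beta$ to the law of $Z$.

The chain is infinite and contains $Q$ with probability $m_Q-\sum_{Q'\subseteq Q}b_{Q'}=\sigma(Q)$, and in that case $Z$ lies in the closure of $Q$. Since the diameters tend to zero, infinite chains contribute $\sigma$. Thus $Z\sim\beta+\sigma=\tilde\mu$.

**Step 4: Differentiate along a segment of measures.** Let $\mu_s=(1-s)\mu+s\nu$ for $s\in[0,1]$, and write a dot for $d/ds$. Because $\beta$ does not depend on the measure,

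$$\dot m_Q=\dot n_Q=\tilde\nu(Q)-\tilde\mu(Q).$$

Put $e_Q=|\dot m_Q|+|\dot n_P|$. Proposition 3.1 and the definition of $p_Q$ give

$$e_Q\le Cw,\qquad \sum_{\text{level }j}e_Q\le \frac{Cw}{r_j},\qquad \frac{m_Q|\dot p_Q|}{p_Q}=n_P|\dot p_Q|\le e_Q. \tag{6}$$

For a fixed box, the exponents in (3) are at least one and bounded in $s$, and the denominators stay away from zero. So for every value of the noise, $X_Q$ and $\tau_Q$ are Lipschitz in $s$.

If $Q$ is not reached, then $\dot X_Q=\dot m_Q$ for almost every such $s$. Otherwise write $y=X_Q/m_Q$, $\alpha=\alpha_Q$ and $p=p_Q$. When the first term in (3) is the maximum,

$$\dot y=\frac1\alpha\Big(\frac{X_P}{n_P}\Big)^{1/\alpha-1}\frac{\dot X_P-(X_P/n_P)\dot n_P}{n_P}-y\log y\,\frac{\dot p}{p}.$$

When the second term is the maximum,

$$\dot y=\frac{1}{1-\alpha}\Big(-y\,\frac{\dot p}{p}+\dot\alpha\,y\log y\Big).$$

Now use $\dot X_Q=\dot m_Qy+m_Q\dot y$, together with $|y\log y|\le1$, $m_Q/(\alpha n_P)=(j+1)/j$ and (6). This gives

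$$|\dot X_Q|\le\begin{cases}\dfrac{j+1}{j}|\dot X_P|+3e_Q&\text{in the first case},\\[2mm] \dfrac{3e_Q}{1-\alpha_Q}&\text{in the second case}.\end{cases} \tag{7}$$

**Step 5: The pathwise bound.** We have $\dot X_O=0$ and $1-\alpha_Q\ge1/(j+1)$. Induction in (7) gives $|\dot X_Q|\le Cj(j+1)w$, and hence $|\dot\tau_Q|\le Cj^42^jw$.

At most one box has $0<\tau_Q<1$, and $\dot\tau_Q=0$ almost everywhere on $\{s:\tau_Q\in\{0,1\}\}$. Since $r_j2^j$ is increasing, $|\dot Z_J|\le Cr_JJ^42^Jw$. Integrating in $s$ and using (4),

$$|Z(\mu)-Z(\nu)|\le Cr_J\big(1+J^42^Jw\big).$$

If $w=0$ or $wL(w)^4\ge1/2$, the desired bound is immediate. Otherwise take the least $J$ with $2^{-J}\le wL(w)^4$. Then $J\le CL(w)$ and $J^42^Jw\le C$, which proves the pathwise bound.

**Step 6: The mean bound.** Fix $s$. Almost surely there are no ties in (3), so all derivatives exist at $s$. Define

$$f_Q=\operatorname*{ess\,sup}_{0<x<m_Q}\mathbb E\big[|\dot X_Q|\ \big|\ X_Q=x\big],\qquad f_O=0 .$$

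Condition on $X_Q=m_Qy<m_Q$. In the first case of (7), $X_P=n_Py^{\alpha_Q}$. As $V_Q$ is independent of $(X_P,\dot X_P)$, the conditional mean of $|\dot X_P|$ is then at most $f_P$. Combining (5) and (7),

$$f_Q\le\alpha_Q\Big(\frac{j+1}{j}f_P+3e_Q\Big)+3e_Q\le p_Qf_P+6e_Q .$$

The values $p_Q$ of two siblings sum to one. Summing over a level and using (6),

$$\sum_{\text{level }j}f_Q\le C\sum_{i\le j}\frac{w}{r_i}\le\frac{Cw}{r_j}.$$

The derivative $\dot\tau_Q$ vanishes outside the event $n_Q<X_Q<m_Q$, which has probability $b_Q$. Thus $\mathbb E|\dot\tau_Q|\le e_Q+f_Q$, and

$$\mathbb E|\dot Z_J|\le C\sum_{j\le J}r_j\sum_{\text{level }j}(e_Q+f_Q)\le CJw .$$

Integrating in $s$ gives $\mathbb E|Z(\mu)-Z(\nu)|\le C(Jw+r_J)$. Taking $J=\lceil D\log_2(e+1/w)\rceil$ proves the mean bound.

Finally, the inequality $\|\cdot\|_q\le\|\cdot\|_1^{1/q}\|\cdot\|_\infty^{1-1/q}$ gives the $L^q$ bound $Cw^{\gamma_q}L(w)^2$. For $w\le t$ we have $L(w)\le L(t)(1+\log(t/w))$, so $w$ may be replaced by $t$ at the cost of a constant. This proves (2). ∎

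## B Proof of the Lower Bounds

### B.1 Proof of Theorem 4.1

**Step 1: The kernel.** Fix $\varepsilon\le1/4$ and let $m=\varepsilon^d/2$. For $a\in[1/8,7/8]^2$, let $B_a$ be the cube of side $\varepsilon$ centered at $(a,1/2,\dots,1/2)$, and let $\eta_a$ be the uniform probability measure on it. Let $\zeta:[0,1]^2\to[0,1]$ be $8$-Lipschitz, equal to one on $\Omega=[1/4,3/4]^2$, and zero outside $[1/8,7/8]^2$. Define

$$\nu_a^\varepsilon=\lambda+\zeta(a)\,m\,(\lambda-\eta_a),\qquad a\in[0,1]^2,$$

where the second term is zero if $\zeta(a)=0$. These are probability measures with densities in $[1/2,3/2]$.

For a $1$-Lipschitz function $f$, the map $a\mapsto\int f\,d(\lambda-\eta_a)$ is $1$-Lipschitz and bounded by $\sqrt d$. By Kantorovich duality,

$$W_1(\nu_a^\varepsilon,\nu_b^\varepsilon)\le s_\varepsilon|a-b|,\qquad s_\varepsilon=9\sqrt d\,m .$$

For each sufficiently small $\varepsilon\in\{2^{-j}:j\in\mathbb N\}$, place a square of side $s_\varepsilon$ in $[0,1]^2$. The sides are summable, so the squares can be chosen with disjoint interiors. If $(x_1,x_2)$ lies in the square for $\varepsilon$, with rescaled position $a\in[0,1]^2$, put $\mu_x=\nu_a^\varepsilon$. Elsewhere put $\mu_x=\lambda$. The kernel is $1$-Lipschitz on each square and equals $\lambda$ on its boundary, so Assumption 2.2 holds.

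Let $t_\varepsilon=s_\varepsilon\varepsilon$, a constant multiple of $\varepsilon^{d+1}$. These numbers form a geometric sequence and $\omega_q(g,\cdot)$ is nondecreasing. It therefore suffices to prove the bounds at $t=t_\varepsilon$.

**Step 2: The cost of one loop.** Fix a generator. For $a\in\Omega$, let $Y_a\in\mathbb R^2=\mathbb C$ be the first two coordinates of its output at the corresponding covariate, with any further covariates set to zero. The law of $Y_a$ is $(1+m)\lambda-m\eta_a'$, where $\eta_a'$ is a probability measure supported within distance $\varepsilon$ of $a$.

Let $a_l$, $l\in\mathbb Z/N\mathbb Z$, be the counterclockwise vertices of a regular polygon in $\Omega$ with side $\varepsilon$ and circumradius $r\ge40\varepsilon$. Apply Lemma C.1 to the points $y_l=Y_{a_l}$, using the notation $\varphi,S,\ell$ of that lemma and placing the origin at the center of the polygon.

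Both $\eta'_{a_l}$ and $\eta'_{a_{l+1}}$ are supported within $2\varepsilon\le r/20$ of $a_l$. On that disc,

$$\varphi(a_l,y)=\operatorname{Arg}(y/a_l)=\operatorname{Arg}(y/a_{l+1})+2\pi/N .$$

With $h_l=\int\operatorname{Arg}(y/a_l)\,d\eta'_{a_l}(y)$, we get

$$\mathbb ES=-m\sum_l\int\varphi(a_l,\cdot)\,d(\eta'_{a_{l+1}}-\eta'_{a_l})=-m\sum_l\Big(\frac{2\pi}N+h_{l+1}-h_l\Big)=-2\pi m .$$

Lemma C.1 therefore gives

$$\mathbb E\ell\ge mr/80. \tag{8}$$

**Step 3: Sum over radii.** For $j\ge1$, take $N_j=100^{j+1}$ and

$$R_j=\frac{\varepsilon}{2\sin(\pi/N_j)}\in\Big[\frac{N_j\varepsilon}{2\pi},\frac{N_j\varepsilon}{6}\Big].$$

Then $R_j\ge40\varepsilon$. Let $J$ be the largest index with $R_J\le1/8$. For small $\varepsilon$, we have $J\ge c_0\log(1/\varepsilon)$. Since $R_{j+1}>60R_j$, the intervals $I_j=[R_j/20,3R_j]$ are disjoint.

For $a\in\Omega$ and a unit vector $v$, let $\ell_j(a,v)$ be the expected length of

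$$[Y_a,Y_{a+\varepsilon v}]\cap\{y:|y-a|\in I_j\},$$

and set it to zero if $a+\varepsilon v\notin\Omega$. By disjointness,

$$\sum_{j\le J}\ell_j(a,v)\le\omega_1(g,t_\varepsilon). \tag{9}$$

Write $\bar\ell_j$ for the average of $\ell_j(a,v)$ over independent uniform $a\in\Omega$ and $v$.

Now choose the polygon with $N_j$ vertices at random, with center uniform on $[3/8,5/8]^2$ and an independent uniform rotation. Each edge has a uniform direction. Given that direction, its initial vertex is uniform on a square that occupies one quarter of $\Omega$. Averaging (8) gives $mR_j/80\le4N_j\bar\ell_j$, so $\bar\ell_j\ge m\varepsilon/(640\pi)$. By (9),

$$\omega_1(g,t_\varepsilon)\ge\frac{Jm\varepsilon}{640\pi}\ge c_0\,t_\varepsilon L(t_\varepsilon).$$

**Step 4: Higher moments.** Take $a=(1/2,1/2)$ and $b=a+(\varepsilon,0)$, so that $B_a$ and $B_b$ have disjoint interiors. The function $f(y)=\mathrm{dist}(y,\mathbb R^d\setminus B_a)$ is $1$-Lipschitz and vanishes off $B_a$. Moreover,

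$$\int f\,d(\nu_b^\varepsilon-\nu_a^\varepsilon)=m\int f\,d\eta_a=\frac{\varepsilon^{d+1}}{4(d+1)}. \tag{10}$$

If random vectors $Y,Y'$ each lie in $B_a$ with probability at most $C\varepsilon^d$, Hölder's inequality gives

$$|\mathbb Ef(Y)-\mathbb Ef(Y')|\le C\varepsilon^{d-d/q}\|Y-Y'\|_q. \tag{11}$$

Apply this to the full outputs of the generator at the covariates corresponding to $a$ and $b$. By (10), $\omega_q(g,t_\varepsilon)\ge c_0\varepsilon^{1+d/q}\ge c_0t_\varepsilon^{\gamma_q}$. ∎

### B.2 Proof of Theorem 4.2

Place the origins of the covariate and response spaces at the centers of their cubes. In each space, identify the plane of the first two coordinates with $\mathbb C$. For $(x_1,x_2)=\rho e^{\mathrm i\theta}$, let $v=\frac\rho2e^{\mathrm i\theta/2}$ and

$$\mu_x=\tfrac12\lambda+\tfrac14\delta_v+\tfrac14\delta_{-v}.$$

This is well defined because the choice of $\theta$ affects only the sign of $v$. Each local branch of $v$ has derivative of norm at most $1/2$, and $v\to0$ at the origin. Following the two atoms along a segment shows that $W_\infty(\mu_x,\mu_{x'})\le|x-x'|$.

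Fix a generator and $\gamma>1/(d+1)$. Consider the countable set of covariates in this plane with $\rho$ and $\theta/\pi$ rational. Let $E_K$ be the event that $g(\cdot,U)$ is $\gamma$-Hölder with constant $K$ on this set. For small rational $\rho>0$, put

$$N=2+\big\lceil2\pi\rho\,(2K/\rho)^{1/\gamma}\big\rceil,\qquad Y_l=g\big(\rho e^{2\pi\mathrm il/N},U\big),\qquad v_l=\tfrac\rho2e^{\pi\mathrm il/N}\qquad(0\le l\le N).$$

On $E_K$, we have $|Y_l-Y_{l-1}|\le\rho/2$ for every $l$.

Suppose that $E_K$ holds and $Y_0=v_0$. Since $Y_N=Y_0$ but $v_N=-v_0$, there is a first index $l\ge1$ with $Y_l\ne v_l$. At this index $|Y_l-v_{l-1}|\le\rho/2$, so $|Y_l|\le\rho$. Also $Y_l\ne-v_l$, because

$$|v_{l-1}+v_l|=\rho\cos\frac{\pi}{2N}>\frac\rho2 .$$

So $Y_l$ lies within $\rho$ of the origin and is not an atom of its law. For each fixed $l$, this has probability at most $(2\rho)^d$. Hence

$$\mathbb P(E_K)-\tfrac34\le\mathbb P(E_K,\ Y_0=v_0)\le N(2\rho)^d=O\big(\rho^d+\rho^{d+1-1/\gamma}\big).$$

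Letting $\rho\to0$ gives $\mathbb P(E_K)\le3/4$. The events $E_K$ increase with $K$, so their union also has probability at most $3/4$. ∎

### B.3 Proof of Corollary 4.3

For the upper bound, take the generator $g$ of Theorem 3.3. Extend it to $x\in\mathbb R^k$ by composing with the nearest-point projection onto the cube. Let $\kappa$ be a smooth probability density supported in the unit ball of $\mathbb R^k$, and set

$$g_h(x,u)=\int g(x+hz,u)\,\kappa(z)\,dz .$$

Since $\int\nabla\kappa=0$, the pathwise bound shows that $g_h(\cdot,u)$ has Lipschitz constant at most $Ch^{-1}(hL(h)^4)^{1/D}$. For large $K$, this is at most $K$ if $h$ is a sufficiently large constant multiple of $K^{-D/d}(\log K)^{4/d}$. By Minkowski's inequality and (2),

$$\|g_h(x,U)-g(x,U)\|_q\le Ch^{\gamma_q}L(h)^2\le CK^{-1/d-1/q}(\log K)^6 .$$

For the lower bound, use the notation of Step 4 in Section B.1. Let $\hat g$ be $K$-Lipschitz in $x$, and let $\Delta$ be its worst-case $W_q$ error. Suppose that $\Delta<\varepsilon^{1+d/q}$. At either of the two covariates, couple the output $\hat Y$ optimally with a sample $Y$ from the true kernel. Then

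$$\mathbb P(\hat Y\in B_a)\le\tfrac32(3\varepsilon)^d+\mathbb P(|\hat Y-Y|>\varepsilon)\le C\varepsilon^d .$$

Apply (11) to these two couplings. Apply it also, with $q=\infty$, to the two outputs of $\hat g$ under shared noise, which differ by at most $Kt_\varepsilon$. Together with (10), this gives

$$\varepsilon^{d+1}\le C\big(\Delta\,\varepsilon^{d-d/q}+K\varepsilon^{2d+1}\big).$$

For large $K$, choose the largest dyadic $\varepsilon$ with $CK\varepsilon^d\le1/2$. Then $\Delta\ge c_0\varepsilon^{1+d/q}\ge c_0K^{-1/d-1/q}$. If instead $\Delta\ge\varepsilon^{1+d/q}$ for this $\varepsilon$, the same conclusion is immediate. ∎

## C Technical Lemma

**Lemma C.1 (Loop inequality).** Let $a_l$, $l\in\mathbb Z/N\mathbb Z$, be the counterclockwise vertices of a regular polygon on the circle $\{|a|=r\}\subset\mathbb C$. Let $\delta=1/20$. Let $\chi$ equal one on $[0,\delta]$, vanish on $[2\delta,\infty)$, and be linear in between. Define

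$$\varphi(a,y)=\chi(|y-a|/r)\operatorname{Arg}(y/a),$$

where $\operatorname{Arg}$ is the principal argument and $\varphi=0$ wherever the cutoff vanishes. For arbitrary points $y_l\in\mathbb C$, $l\in\mathbb Z/N\mathbb Z$, put

$$S=\sum_l\big[\varphi(a_l,y_{l+1})-\varphi(a_l,y_l)\big],\qquad \ell=\sum_l\mathrm{length}\big([y_l,y_{l+1}]\cap\mathcal A_l\big),$$

where $\mathcal A_l=\{y:\delta r\le|y-a_l|\le3r\}$. Then $S\ge-160\pi\,\ell/r$.

*Proof.* By scaling, assume $r=1$. Where the cutoff is nonzero, $|y|\ge0.9$ and $|\operatorname{Arg}(y/a)|\le0.11$. Hence $\varphi$ is $4$-Lipschitz both in $y$ and in the angle of $a$. Reindexing the sum gives

$$|S|=\Big|\sum_l\big[\varphi(a_{l-1},y_l)-\varphi(a_l,y_l)\big]\Big|\le8\pi .$$

This proves the lemma if $\ell\ge\delta$. Assume from now on that $\ell<\delta$.

Let $\mathcal D_l$ be the open disc of radius $\delta$ around $a_l$. If no segment $[y_l,y_{l+1}]$ meets its own disc $\mathcal D_l$, then $\varphi(a_l,\cdot)$ varies along that segment only inside $\mathcal A_l$. In this case $|S|\le4\ell$.

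Otherwise, the closed polygonal path through the points $y_l$ contains a point with $\big||y|-1\big|<\delta$. The region $\delta\le\big||y|-1\big|\le2\delta$ lies in every $\mathcal A_l$, so crossing it would contribute at least $\delta$ to $\ell$. The path therefore stays in the ring $0.9<|y|<1.1$, and its $l$-th segment lies in $\mathcal D_l\cup\mathcal A_l$.

Let $n\in\mathbb Z$ be the winding number of the path around the origin. In the ring, the gradient of the polar angle has norm at most $2$. It agrees with $\nabla_y\varphi(a_l,\cdot)$ on $\mathcal D_l$, and the two differ by at most $6$ elsewhere. Integrating along the path gives

$$|S-2\pi n|\le6\ell .$$

It remains to show that $n\ge0$. Move two points alternately. First move $y$ from $y_l$ to $y_{l+1}$ while $a=a_l$, and then move $a$ along the circle to $a_{l+1}$. Let $\psi$ be a continuous choice of the angle of $y$ minus the angle of $a$. Over the whole cycle, $\psi$ changes by $2\pi(n-1)$.

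Suppose $n\le-1$. Then $\psi$ sweeps an interval of length $4\pi$. Its variation during the times when $\mathrm{dist}(\psi,2\pi\mathbb Z)\ge0.1$ is therefore at least $4\pi-0.4$.

On the other hand, at those times $|y-a|\ge\delta$, so any motion of $y$ takes place in the current annulus $\mathcal A_l$. Such motion contributes at most $2\ell$ to the variation, while the motion of $a$ contributes at most $2\pi$. The total is at most $2\pi+0.1$, a contradiction. Hence $n\ge0$ and $S\ge-6\ell$. ∎
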